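\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{On the Collapse of the Ensemble Kalman Smoother\\ to a Posterior Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
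\maketitle

\begin{abstract}
The ensemble Kalman smoother (EnKS) and the EnKS-4DVAR method are known to be
consistent when the ensemble size $N$ grows and the assimilation window is
fixed. We find their large-ensemble behavior on windows of arbitrary length.
For linear Gaussian systems with bounded filter covariance, the EnKS ensemble
is a shrunken sample from the smoothing distribution, translated by a common
Gaussian error. The shrinkage and the error are explicit, and the remainder is
$O(N^{-1/2})$ in every $L^p$, uniformly in the window length. When the data
come from the model, each member remains a posterior sample, but on windows
much longer than $N$ the members all become the same sample, and the mean
square error of their mean doubles. For nonlinear systems, EnKS-4DVAR follows
a Levenberg-Marquardt iteration with explicit added noise. A backward
regression pass removes this noise and restores consistency on all windows.
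\end{abstract}

\section{Introduction}

A smoother revises the estimates of past states of a dynamical system as new
observations arrive. The ensemble Kalman smoother (EnKS) \cite{EvL} does this
by applying each update of the ensemble Kalman filter (EnKF) to $N$ stored
trajectories. Since it needs no adjoint model, Mandel, Bergou, and Gratton
\cite{MBG} proposed it as the inner solver of a Levenberg-Marquardt (LM) method
for weak-constraint 4DVAR, under the name EnKS-4DVAR. Bergou, Gratton, and
Mandel \cite{BGM} then proved that, on a fixed window of $k$ time steps, the
EnKS converges to the Kalman smoother as $N\to\infty$, and the EnKS-4DVAR
iterates converge to the LM iterates. Smoothers and weak constraints, however,
are of most interest on long windows. Our aim is to determine what these
algorithms compute when no relation between $k$ and $N$ is imposed.

For the filter, convergence at a fixed time was proved in \cite{MCB,LMT}, and
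dimension-free estimates were given in \cite{AS}. Estimates uniform in time
were obtained recently for the EnKF with perturbed observations by Del Moral,
Nasri, and R\'emillard \cite{DNR}, and for square root filters in \cite{CSW}.
These do not extend to the smoother, because a stored state is neither damped
by the dynamics nor refreshed by model noise. Each update underestimates the
covariance by an amount of order $1/N$ \cite{SB}, and in a stored state such
errors accumulate. Sampling error and the choice of the smoothing lag have been
studied experimentally \cite{KAHN,NSB}. Raanes \cite{Raanes} identified the
EnKS with the ensemble Rauch-Tung-Striebel smoother (EnRTS), while Ramgraber et
al.\ \cite{RBMM} observed that such recursions can perform differently with
finite samples. LM methods with random models were analyzed in \cite{BGV}. For
particle smoothers, the degeneracy of stored paths on time scales of order $N$
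is described by a limit theorem \cite{KJJS}. We know of no corresponding result
for the EnKS.

Our main result, Theorem \ref{thm:main}, says that member $a$ of the EnKS at
time $i$ is
\begin{equation}\label{eq:intro}
X^a_{i|k}=x_{i|k}+\sqrt{\theta_i}\,\xi^0_i+\sqrt{s_i}\,\xi^a_i+O(N^{-1/2}),
\qquad s_i=\exp\Big(-\frac1N\sum_{l=i+1}^k\tr(K_lH_l)\Big),
\end{equation}
in every $L^p$, uniformly in $i$ and $k$. Here $x_{i|k}$ is the exact smoothing
mean, $\xi^0,\xi^1,\ldots$ are independent centered draws from the smoothing
distribution, and $\tr(K_lH_l)$ is the number of degrees of freedom for signal
at time $l$. The \emph{temperature} $\theta_i$ is an explicit discounted sum of
squared residuals. The system may be time dependent, unstable, and partially
observed, and the data need not come from it. When they do, $\theta_i$ can be
replaced by $1-s_i$. Thus the variance lost from the ensemble reappears in full
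as error in its mean, and as $(k-i)/N$ goes from $0$ to $\infty$, the EnKS
passes from independent posterior samples to copies of a single one.

For nonlinear systems, we deduce that EnKS-4DVAR follows a randomized LM
iteration, which adds the noise $\sqrt{\theta_i}\,\xi^0_i$ in every step
(Theorem \ref{thm:lm}). No fixed value of the LM parameter removes the
resulting error (Corollary \ref{cor:damping}). The EnRTS, in contrast, has
error $O(N^{-1/2})$ on all windows, and so does the LM method based on it.

The proof runs backward in time. The EnKS differs from the EnRTS by a
regression residual applied to a vector of ensemble weights. By rotational
symmetry, this term is exactly isotropic given the future. The EnKS therefore
carries out the backward sampling algorithm of \cite{CK,FS}, with a noise level
equal to the norm of the weights, and we show that this norm obeys a law of
large numbers. As in \cite{BGM}, the state dimension is fixed, and neither
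inflation nor localization is used.

Section \ref{sec:prelim} collects notation and elementary lemmas, and Section
\ref{sec:problem} states the problem. Section \ref{sec:filter} provides the
estimates we need for the filter. Section \ref{sec:smoother} proves
(\ref{eq:intro}) and treats the EnRTS. Section \ref{sec:var} applies these
results to 4DVAR.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_F$ for the
Frobenius norm, $|x|_A^2=x^\T Ax$, and $\|X\|_p=(E|X|^p)^{1/p}$. Throughout,
$m$ is the state dimension and
\[
n=N-1.
\]
The positive constants $c,C$, and $c_p,C_p,N_p$, may depend on the bounds in
our assumptions and on parameters declared fixed, and the last three also on
$p$. They never depend on $N$, on $k$, or on time indices. The ensemble size is
always assumed to exceed such a constant.

\begin{definition}
Let $X$ and $\sigma\ge0$ be random elements, depending on $N$, $k$, and other
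indices. We write $X=O(\sigma)$ if $|X|\le\sigma Y$, where $\|Y\|_p\le C_p$ for
every $p<\infty$ and all $N\ge N_p$.
\end{definition}

By the H\"older and Minkowski inequalities,
$O(\sigma)O(\sigma')=O(\sigma\sigma')$, and
$\sum_l\sigma_lO(1)=O(\sum_l\sigma_l)$ if the $\sigma_l$ are deterministic. A
\emph{standard Gaussian} matrix or sequence has i.i.d.\ $N(0,1)$ entries. If
$G$ is a standard Gaussian $m\times n$ matrix independent of $A$, then
\begin{equation}\label{eq:gauss}
GA=O(|A|_F),\qquad GAG^\T=(\tr A)I+O(|A|_F),\qquad (GG^\T/n)^{-1}=O(1),
\end{equation}
where $A$ is symmetric in the second formula. The third holds because the
diagonal entries of $(GG^\T)^{-1}$ are reciprocals of $\chi^2_{n-m+1}$
variables. We also use Burkholder's inequality \cite{Burk}: for martingale
differences $\Delta_l$ and $1<p<\infty$,
$\|\sum\Delta_l\|_p\le C_p\|(\sum\Delta_l^2)^{1/2}\|_p$.

\begin{lemma}\label{lem:wishart}
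Let $Z=F+\Sigma^{1/2}G$, where $G$ is a standard Gaussian $m\times n$ matrix,
$F$ and $\Sigma\ge0$ are deterministic, and $\Phi=FF^\T/n+\Sigma>0$. Put
$\Gamma=\Phi^{-1/2}(ZZ^\T/n)\Phi^{-1/2}$. Then $\Gamma-I$ and $\Gamma^{-1}-I$
are $O(n^{-1/2})$, with constants depending only on $m$ and $p$.
\end{lemma}

\begin{proof}
We may assume $\Phi=I$. Then $|F|\le\sqrt n$ and $|\Sigma|\le1$, so
(\ref{eq:gauss}) gives the first claim. For the second, it suffices to show
$\Gamma^{-1}=O(1)$. After a rotation of the columns, $F=[F_1,0]$ and
$G=[G_1,G_2]$ with $F_1,G_1$ of size $m\times m$. Let $\sigma$ be the least
singular value of $G_2/\sqrt n$, so that $1/\sigma=O(1)$. For a unit vector
$x$, put $t=|Z^\T x|/\sqrt n$, $\alpha=|F_1^\T x|/\sqrt n$, and
$\beta=|\Sigma^{1/2}x|$. Then $\beta\le t/\sigma$,
$\alpha\le t+\beta|G_1|/\sqrt n$, and $\alpha+\beta\ge1$. Hence
$1/t\le1+(1+|G_1|/\sqrt n)/\sigma$ for all such $x$.
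\end{proof}

\begin{lemma}\label{lem:chi}
If $U\sim N(u,\sigma^2I_n)$ and $p\ge1$ is an integer, then
$E|U|^{2p}\le(|u|^2+(n+4p)\sigma^2)^p$.
\end{lemma}

\begin{proof}
Put $\alpha_j=E|U|^{2j}$ and $\beta_j=E(|U|^{2j}u^\T U)$. Gaussian integration
by parts gives $\alpha_{j+1}=\beta_j+(n+2j)\sigma^2\alpha_j$ and
$\beta_j=|u|^2\alpha_j+2j\sigma^2\beta_{j-1}$. The first identity shows that
$\beta_{j-1}\le\alpha_j$. Hence
$\alpha_{j+1}\le(|u|^2+(n+4j)\sigma^2)\alpha_j$.
\end{proof}

\begin{lemma}\label{lem:sqrt}
Let $\Gamma\ge0$ and $\Lambda=\diag(\lambda_a)\ge0$ be random symmetric
matrices of fixed size, with
$(\Gamma-\Lambda^2)_{ab}=O(n^{-1/2}(\lambda_a+\lambda_b+n^{-1/2}))$. Then
$\Gamma^{1/2}=\Lambda+O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Put $X_{ab}=(\Gamma-\Lambda^2)_{ab}/(\lambda_a+\lambda_b+n^{-1/2})$. Then $X$
is symmetric, $X=O(n^{-1/2})$, and $\Gamma=(\Lambda+X)^2+n^{-1/2}X-X^2$. Since
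$|A^{1/2}-B^{1/2}|\le|A-B|^{1/2}$ for $A,B\ge0$, we get
$\Gamma^{1/2}=((\Lambda+X)^2)^{1/2}+O(n^{-1/2})$. The last root differs from
$\Lambda+X$ by at most $2|X|$, because $\Lambda+X\ge-|X|I$.
\end{proof}

\section{The data assimilation problem}\label{sec:problem}

We consider the system
\begin{equation}\label{eq:system}
X_0\sim N(x_{\mathrm b},B),\qquad X_i=\cM_i(X_{i-1})+\mu_i+V_i,\qquad
y_i=\cH_i(X_i)+W_i,\qquad i=1,\ldots,k,
\end{equation}
with independent errors $V_i\sim N(0,Q_i)$ and $W_i\sim N(0,R_i)$. The
dimensions of $X_i$ and $y_i$ are at most $\kappa$, and $B,Q_i,R_i$ are
deterministic with eigenvalues in $[1/\kappa,\kappa]$.

Until Section \ref{sec:var}, the operators are matrices $M_i$ and $H_i$. The
mean and covariance of $X_i$ given $y_1,\ldots,y_l$ are denoted by $x_{i|l}$
and $P_{i|l}$. We abbreviate $P_i=P_{i|i}$ and $P_i^-=P_{i|i-1}$, and write
$\nu_i=y_i-H_ix_{i|i-1}$ for the innovation.

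In EnKS-4DVAR the linear problem is itself random. We therefore allow
$x_{\mathrm b},M_i,\mu_i,H_i,y_i$ to be measurable with respect to a
$\sigma$-algebra $\cD$, which is independent of the perturbations drawn by the
algorithm. Then $x_{i|l}$ and $P_{i|l}$ are understood as the values of the
Kalman formulas for the realized coefficients and data.

\begin{assumption}\label{ass:lin}
Almost surely, $|M_i|\le\kappa$, $1/\kappa\le|H_i|\le\kappa$, and
$|P_i^-|\le\kappa$ for all $i$. Moreover, $\nu_i=O(1)$.
\end{assumption}

This assumption is in force in Sections \ref{sec:filter} and
\ref{sec:smoother}. The lower bound on $|H_i|$ only says that something is
observed at each time; $H_i$ may have rank one. For constant coefficients,
$P_i^-$ is bounded whenever $(M,H)$ is detectable \cite{AM}.

\begin{definition}
The problem is \emph{well specified} if the coefficients are deterministic and
the data are generated by (\ref{eq:system}). In this case we include the hidden
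trajectory in $\cD$.
\end{definition}

In a well specified problem, the innovations are independent centered Gaussian
vectors with bounded covariances, so $\nu_i=O(1)$ is automatic.

\section{Kalman filtering}\label{sec:filter}

\subsection{The exact filter}

The Kalman filter \cite{AM} starts from $x_{0|0}=x_{\mathrm b}$, $P_0=B$, and
computes
\begin{gather*}
x_{i|i-1}=M_ix_{i-1|i-1}+\mu_i,\qquad P_i^-=M_iP_{i-1}M_i^\T+Q_i,\qquad
S_i=H_iP_i^-H_i^\T+R_i,\\
K_i=P_i^-H_i^\T S_i^{-1},\qquad x_{i|i}=x_{i|i-1}+K_i\nu_i,\qquad
P_i=(I-K_iH_i)P_i^-=\Psi_i(P_i^-),
\end{gather*}
where $\Psi_i(P)=(P^{-1}+H_i^\T R_i^{-1}H_i)^{-1}$. For every matrix $K$,
\begin{equation}\label{eq:joseph}
\Psi_i(P)\le(I-KH_i)P(I-KH_i)^\T+KR_iK^\T,
\end{equation}
with equality when $K$ is the gain computed from $P$. The matrices
$P_i,P_i^-,S_i$ and their inverses are bounded. With $A_i=(I-K_iH_i)M_i$, the
bound $Q_i\ge cP_i^-$ gives $A_iP_{i-1}A_i^\T\le(1-c)P_i$, and so
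\begin{equation}\label{eq:Astable}
|A_l\cdots A_{i+1}|\le Ce^{-c(l-i)}.
\end{equation}
The number of degrees of freedom for signal at time $i$ is
\begin{equation}\label{eq:dfs}
d_i=\tr(K_iH_i)=\tr\big((P_i^-)^{-1}(P_i^--P_i)\big),\qquad c\le d_i\le m.
\end{equation}
The lower bound follows from
$d_i=\tr(S_i^{-1}H_iP_i^-H_i^\T)\ge|H_iP_i^-H_i^\T|/|S_i|$.

\subsection{The ensemble filter}

Bars denote ensemble means, and hats denote other quantities computed from the
ensemble.

\begin{algorithm}[EnKF]\label{alg:enkf}
For $a=1,\ldots,N$, draw $X^a_{0|0}\sim N(x_{\mathrm b},B)$,
$V_i^a\sim N(0,Q_i)$, and $W_i^a\sim N(0,R_i)$, all independently, and put
\[
X^a_{i|i-1}=M_iX^a_{i-1|i-1}+\mu_i+V_i^a,\qquad
X^a_{i|i}=X^a_{i|i-1}+\hat K_i(y_i-W_i^a-H_iX^a_{i|i-1}).
\]
Here $\hat K_i=\hat P_i^-H_i^\T\hat S_i^{-1}$ and
$\hat S_i=H_i\hat P_i^-H_i^\T+R_i$, where $\hat P_i^-$ is the sample
covariance, with divisor $N-1$, of the forecast ensemble.
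\end{algorithm}

Fix an $N\times n$ matrix whose columns are an orthonormal basis of the vectors
with zero sum, and let $o_a^\T$ be its rows. Then
$o_a^\T o_b=\delta_{ab}-1/N$. The \emph{anomaly matrix} of an ensemble
$X^1,\ldots,X^N$ is $Z=\sum_aX^ao_a^\T$. Thus $X^a=\bar X+Zo_a$, and the sample
covariance is $ZZ^\T/n$.

Let $Z_i^-$ and $Z_i$ be the anomaly matrices of the forecast and the analysis,
and let $\hat P_i=Z_iZ_i^\T/n$. The anomaly matrices $\mathbf V_i,\mathbf W_i$
of the perturbations have i.i.d.\ columns with laws $N(0,Q_i)$ and $N(0,R_i)$,
and they are independent of the means $\bar V_i,\bar W_i$. We have
\begin{equation}\label{eq:anom}
Z_i^-=M_iZ_{i-1}+\mathbf V_i,\qquad
Z_i=(I-\hat K_iH_i)Z_i^--\hat K_i\mathbf W_i.
\end{equation}
Put $\hat\nu_i=y_i-\bar W_i-H_i\bar X_{i|i-1}$. Let $\cF_i$ be generated by
$\cD$ and all draws up to time $i$.

\subsection{Estimates uniform in time}

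Estimates of the following kind were obtained for constant coefficients in
\cite{DNR}, also by viewing (\ref{eq:anom}) as a noncentral Wishart
perturbation of the Riccati equation. We give a proof under Assumption
\ref{ass:lin}.

Apply Lemma \ref{lem:wishart} conditionally to each half of (\ref{eq:anom}).
This yields $\cF_i$-measurable $\eta_i',\eta_i''\ge1$ with
\begin{equation}\label{eq:sandwich}
\Phi_i/\eta_i'\le\hat P_i^-\le\eta_i'\Phi_i,\qquad
\Psi_i(\hat P_i^-)/\eta_i''\le\hat P_i\le\eta_i''\Psi_i(\hat P_i^-),\qquad
\Phi_i=M_i\hat P_{i-1}M_i^\T+Q_i,
\end{equation}
such that $\eta_i=\eta_i'\eta_i''$ satisfies
\begin{equation}\label{eq:eta}
E\big(|\eta_i-1|^p\mid\cF_{i-1}\big)^{1/p}\le C_pn^{-1/2},\qquad N\ge N_p.
\end{equation}
Define $\Lambda_k=I$ and $\Lambda_{i-1}=I+A_i^\T\Lambda_iA_i$. By
(\ref{eq:Astable}), $I\le\Lambda_i\le CI$. Put
\[
\varphi_i=\tr(\Lambda_i\hat P_i),\qquad\psi_i=1/(1+\varphi_i).
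\]

\begin{lemma}\label{lem:lyap}
The matrices $\hat P_i$, $\hat P_i^-$ and their inverses are $O(1)$, and
\begin{equation}\label{eq:occupation}
E\exp\Big(-\epsilon\sum_{t=i}^{l-1}\psi_t\Big)\le Ce^{-c\epsilon(l-i)},
\qquad0<\epsilon\le1.
\end{equation}
For any fixed $c_0>0$ and any adapted sequence $\eta_t\ge1$ satisfying
(\ref{eq:eta}),
\begin{equation}\label{eq:product}
\Big\|\prod_{t=i}^{l-1}\eta_{t+1}e^{-c_0\psi_t}\Big\|_p\le C_pe^{-c_p(l-i)},
\qquad N\ge N_p.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:sandwich}), and (\ref{eq:joseph}) with $K=K_i$, we have
$\hat P_i\le\eta_i(A_i\hat P_{i-1}A_i^\T+CI)$. Hence
$\varphi_i\le\eta_i((1-c)\varphi_{i-1}+C)$. By (\ref{eq:eta}), it follows that
$\varphi_i=O(1)$, and that
$E(\varphi_i\mid\cF_{i-1})\le b\varphi_{i-1}+C_1$ with constants $b<1$ and
$C_1$. The other matrix bounds follow from (\ref{eq:sandwich}) and
$\Phi_i\ge Q_i$, and for $i=0$ from Lemma \ref{lem:wishart}.

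There are constants $L\ge1$ and $\varrho<1$ such that
\[
e^{-1/(1+\varphi)}(L+C_1+b\varphi)\le\varrho(L+\varphi)
\quad\text{for all }\varphi\ge0.
\]
Indeed, let $\varphi_*=2C_1/(1-b)$. For $\varphi\le\varphi_*$, it is enough to
choose $L$ with $e^{-1/(1+\varphi_*)}(1+C_1/L)<1$. For $\varphi>\varphi_*$, use
$C_1+b\varphi\le(1+b)\varphi/2$. Consequently,
$\varrho^{i-l}(L+\varphi_l)\exp(-\sum_{t=i}^{l-1}\psi_t)$ is a supermartingale
in $l$. This proves (\ref{eq:occupation}) for $\epsilon=1$, and Jensen's
inequality gives the general case. Finally,
$\|\prod_{t=i}^{l-1}\eta_{t+1}\|_{2p}\le(1+C_pn^{-1/2})^{l-i}$, so
(\ref{eq:product}) follows from (\ref{eq:occupation}) and the Cauchy-Schwarz
inequality.
\end{proof}

\begin{theorem}\label{thm:filter}
The differences $\hat P_i-P_i$, $\hat P_i^--P_i^-$, $\hat K_i-K_i$,
$\bar X_{i|i}-x_{i|i}$, and $\hat\nu_i-\nu_i$ are $O(n^{-1/2})$.
\end{theorem}

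\begin{proof}
Put $\hat A_i=(I-\hat K_iH_i)M_i$. Since $Q_i\ge c\psi_{i-1}\Phi_i$,
\begin{equation}\label{eq:contract}
M_i\hat P_{i-1}M_i^\T\le e^{-c\psi_{i-1}}\Phi_i.
\end{equation}
With (\ref{eq:sandwich}) and the equality case of (\ref{eq:joseph}), this gives
$\hat A_i\hat P_{i-1}\hat A_i^\T\le\eta_ie^{-c\psi_{i-1}}\hat P_i$. Therefore
\[
|\hat A_l\cdots\hat A_{i+1}|^2\le|\hat P_l|\,|\hat P_i^{-1}|
\prod_{t=i}^{l-1}\eta_{t+1}e^{-c\psi_t},
\]
which decays exponentially in every $L^p$ by Lemma \ref{lem:lyap}. The identity
\[
\Psi_i(\hat P_i^-)-\Psi_i(P_i^-)
=(I-\hat K_iH_i)(\hat P_i^--P_i^-)(I-K_iH_i)^\T
\]
and (\ref{eq:sandwich}) give
$\hat P_i-P_i=\hat A_i(\hat P_{i-1}-P_{i-1})A_i^\T+O(n^{-1/2})$. Iterating, we
obtain the first estimate, and the next two follow from it. The last two are
obtained by iterating
\[
\bar X_{i|i}-x_{i|i}=\hat A_i(\bar X_{i-1|i-1}-x_{i-1|i-1})
+(I-\hat K_iH_i)\bar V_i-\hat K_i\bar W_i+(\hat K_i-K_i)\nu_i.\qedhere
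\]
\end{proof}

\section{Kalman smoothing}\label{sec:smoother}

\subsection{The exact smoother and the temperature}

Put $\Sigma_k=P_k$ and, for $i<k$,
\[
J_i=P_iM_{i+1}^\T(P_{i+1}^-)^{-1},\qquad
\Sigma_i=P_i-J_iP_{i+1}^-J_i^\T=(P_i^{-1}+M_{i+1}^\T Q_{i+1}^{-1}M_{i+1})^{-1}.
\]
The smoothing mean satisfies $x_{i|k}=x_{i|i}+J_i(x_{i+1|k}-x_{i+1|i})$
\cite{RTS}. Since $\Sigma_i\ge cI$ and $P_{i+1}\le P_{i+1}^-$, we have
$J_iP_{i+1}J_i^\T\le(1-c)P_i$. Hence the products $J_{i,l}=J_i\cdots J_{l-1}$,
with $J_{i,i}=I$, satisfy
\begin{equation}\label{eq:Jstable}
|J_{i,l}|\le Ce^{-c(l-i)}.
\end{equation}
For a sequence $g=(g_0,\ldots,g_k)$ in $\mathbf R^m$, define
\[
\cS(g)_i=\sum_{l=i}^kJ_{i,l}\Sigma_l^{1/2}g_l.
\]
If $g$ is standard Gaussian, then the trajectory $x_{0:k|k}+\cS(g)$ has exactly
the smoothing distribution $N(x_{0:k|k},P_{0:k|k})$. This is the backward
sampling algorithm \cite{CK,FS}.

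\begin{definition}\label{def:temp}
For $i\le l$, let $\omega_{i,l}=\exp(-(d_{i+1}+\cdots+d_l)/N)$. The
\emph{spread factor} and the \emph{temperature} at time $i$ are
\[
s_i=\omega_{i,k},\qquad\theta_i=\frac1N\sum_{l=i+1}^k\omega_{i,l}\,q_l,
\]
where
\[
q_l=|x_{l|k}-M_lx_{l-1|k}-\mu_l|^2_{Q_l^{-1}}
+|H_l(x_{l|k}-x_{l|l})|^2_{R_l^{-1}}.
\]
\end{definition}

The first part of $q_l$ is the model error term of the 4DVAR cost at its
minimum. The second measures how much the smoother corrects the filter. By
(\ref{eq:dfs}),
\begin{equation}\label{eq:omega}
e^{-m(l-i)/N}\le\omega_{i,l}\le e^{-c(l-i)/N}.
\end{equation}

We need these quantities as functions of the filter increments. For any
sequence $f=(f_1,\ldots,f_k)$ in $\mathbf R^m$, define $D_i=D_i(f)$ and
$\lambda_i$ by
\[
D_k=0,\qquad D_{i-1}=J_{i-1}(D_i+f_i),\qquad\lambda_i=(P_i^-)^{-1}(D_i+f_i).
\]
Put $q_i(f)=|\lambda_i|^2_{Q_i}+|H_iD_i|^2_{R_i^{-1}}$ and $q_{k+1}(f)=0$, and
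form $\theta_i(f)$ from $q_l(f)$ as in Definition \ref{def:temp}. We write
$\langle x,x'\rangle_i=x^\T(P_i^-)^{-1}x'$, with norm $|\cdot|_i$, and
$\cE_i=|D_i|^2_{P_i^{-1}}$.

\begin{lemma}\label{lem:temp}
The following statements hold.
\begin{enumerate}
\item[(a)] If $f_i=K_i\nu_i$ for all $i$, then $D_i=x_{i|k}-x_{i|i}$,
$q_i(f)=q_i$, and $\theta_i(f)=\theta_i$.
\item[(b)] $|f_i|_i^2+2\langle D_i,f_i\rangle_i=q_i(f)+\cE_{i-1}-\cE_i$.
\item[(c)] $|D_i|^2+|f_i|^2\le C(q_i(f)+q_{i+1}(f))$.
\item[(d)] $\theta_i(f)^{1/2}$ is a seminorm in $f$. If $f_l=O(\sigma)$ for all
$l$, with $\sigma$ deterministic, then $D_i$ and $\theta_i(f)^{1/2}$ are
$O(\sigma)$, and $\sum_{l>i}\omega_{i,l}(\cE_{l-1}-\cE_l)=O(\sigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $D_{i-1}=P_{i-1}M_i^\T\lambda_i$ and $f_i=P_i^-\lambda_i-D_i$, which
gives (c). In (a), the formula for $D_i$ is the recursion for the smoothing
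mean, and
\[
x_{i|k}-M_ix_{i-1|k}-\mu_i=D_i+f_i-M_iD_{i-1}=Q_i\lambda_i.
\]
Part (b) is the difference of the identities
$|D_i+f_i|_i^2=|\lambda_i|^2_{Q_i}+\cE_{i-1}$ and
$|D_i|_i^2=\cE_i-|H_iD_i|^2_{R_i^{-1}}$. Since $\theta_i(f)$ is a sum of
squares of linear functions of $f$, its root is a seminorm. The bounds in (d)
follow from (\ref{eq:Jstable}), (\ref{eq:omega}), and summation by parts, using
$|\omega_{i,l+1}-\omega_{i,l}|\le m\omega_{i,l}/N$.
\end{proof}

In particular, $q_i$ and $\theta_i$ are $O(1)$, and so
$\theta_{i-1}-\theta_i=O(1/N)$. Also $s_{i-1}-s_i=O(1/N)$. Thus
\begin{equation}\label{eq:slow}
\sqrt{\theta_l}-\sqrt{\theta_i},\quad\sqrt{s_l}-\sqrt{s_i},\quad
\sqrt{1-s_l}-\sqrt{1-s_i}\quad\text{are}\quad O\big(\sqrt{|l-i|/N}\big).
\end{equation}

\subsection{The ensemble smoother, read backward}

\begin{algorithm}[EnKS]\label{alg:enks}
Run Algorithm \ref{alg:enkf}. At each time $l$, update all states $i\le l$ by
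\[
X^a_{i|l}=X^a_{i|l-1}
+\hat P_{i,l|l-1}H_l^\T\hat S_l^{-1}(y_l-W_l^a-H_lX^a_{l|l-1}),
\]
where $\hat P_{i,l|l-1}$ is the sample covariance between the ensembles
$X^a_{i|l-1}$ and $X^a_{l|l-1}$.
\end{algorithm}

This is the algorithm analyzed in \cite{BGM}. We use its transform form (cf.\
\cite{MBG}). Let $Z_{i|l}$ and $\hat P_{i|l}$ be the anomaly matrix and the
sample covariance of the ensemble $X^a_{i|l}$, and put
\[
Y_l=H_lZ_l^-,\qquad T_l=I-\tfrac1nY_l^\T\hat S_l^{-1}(Y_l+\mathbf W_l),\qquad
b_l=\tfrac1nY_l^\T\hat S_l^{-1}\hat\nu_l.
\]
Then $Z_{i|l}=Z_{i|l-1}T_l$ and $\bar X_{i|l}=\bar X_{i|l-1}+Z_{i|l-1}b_l$. We
write $T_{i,l}=T_{i+1}\cdots T_l$, with $T_{i,i}=I$.

A \emph{weight sequence} is a solution in $\mathbf R^n$ of
\begin{equation}\label{eq:weights}
v_{i-1}=T_iv_i+\varepsilon b_i,\qquad\varepsilon\in\{0,1\},\qquad
v_k\text{ deterministic},\quad|v_k|\le2.
\end{equation}
All estimates below are uniform in $v_k$. Let $v^0$ be the weight sequence with
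$\varepsilon=1$ and $v_k=0$, and let $v^a$, $a\ge1$, be the one with
$\varepsilon=0$ and $v_k=o_a$. Then
\begin{equation}\label{eq:repr}
\bar X_{i|k}=\bar X_{i|i}+Z_iv_i^0,\qquad X^a_{i|k}=\bar X_{i|k}+Z_iv_i^a,
\qquad Z_{i|k}=Z_iT_{i,k}.
\end{equation}

We now regress each anomaly matrix of the filter on its successor. Let $\pi_i$
and $\pi_i^-$ be the orthogonal projections onto $\ker Z_i$ and $\ker Z_i^-$,
and let $\pi_{k+1}^-=I$. With $^+$ denoting the pseudoinverse, put
\[
\hat J_i=Z_i(Z_{i+1}^-)^+,\qquad\Xi_i=Z_i\pi_{i+1}^-,\qquad
\hat I_i=Z_i^-Z_i^+,\qquad\Upsilon_i=Z_i^-\pi_i.
\]
Thus $Z_i=\hat J_iZ_{i+1}^-+\Xi_i$ for $i<k$, $Z_k=\Xi_k$, and
$Z_i^-=\hat I_iZ_i+\Upsilon_i$. By (\ref{eq:gauss}), $Z_i\mathbf V_{i+1}^\T/n$
and $Z_i^-\mathbf W_i^\T/n$ are $O(n^{-1/2})$. Hence (\ref{eq:anom}), Lemma
\ref{lem:lyap}, and Theorem \ref{thm:filter} show that
\begin{equation}\label{eq:regress}
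\hat J_i-J_i,\quad\hat I_i-I,\quad\tfrac1n\Xi_i\Xi_i^\T-\Sigma_i,\quad
\tfrac1n\Upsilon_i\Upsilon_i^\T-(P_i^--P_i)\quad\text{are}\quad O(n^{-1/2}).
\end{equation}

\begin{lemma}[Backward identities]\label{lem:backward}
For a weight sequence, put $\delta_i=Z_iv_i$ and
$f_i=\varepsilon\hat K_i\hat\nu_i$. Then
\begin{gather}
\delta_k=\Xi_kv_k,\qquad
\delta_i=\hat J_i(\delta_{i+1}+f_{i+1})+\Xi_iv_i,\label{eq:back1}\\
n\big(|v_{i-1}|^2-|v_i|^2\big)=|\delta_i+f_i|^2_{(\hat P_i^-)^{-1}}
-|\hat I_i\delta_i+\Upsilon_iv_i|^2_{(\hat P_i^-)^{-1}}.\label{eq:back2}
\end{gather}
\end{lemma}

\begin{proof}
Since $Z_i^-T_i=Z_i$ and $Z_i^-b_i=\hat K_i\hat\nu_i$, we have
\begin{equation}\label{eq:back0}
Z_i^-v_{i-1}=\delta_i+f_i,
\end{equation}
which gives (\ref{eq:back1}). The difference $v_{i-1}-v_i$ lies in the row
space of $Z_i^-$, so $\pi_i^-v_{i-1}=\pi_i^-v_i$. Now apply
$|v|^2=|\pi_i^-v|^2+\frac1n|Z_i^-v|^2_{(\hat P_i^-)^{-1}}$ to $v_{i-1}$ and
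$v_i$, and subtract.
\end{proof}

The weights depend on all later updates, and these depend on the earlier
perturbations. The next lemma separates the two exactly. Let $\cG$ be generated
by $\cD$, the means $\bar X_{0|0},\bar V_l,\bar W_l$, the Gram matrix of the
rows of $Z_{l-1}$ and $\mathbf V_l$, and the Gram matrix of the rows of $Z_l^-$
and $\mathbf W_l$, for all $l$. The filter means, covariances, and gains, and
all matrices in (\ref{eq:regress}), are $\cG$-measurable. Put
\[
\cB_i=\sigma\big(\cG,Z_i,(\mathbf V_l,\mathbf W_l)_{l>i}\big),\qquad
\cB_i^-=\sigma\big(\cG,Z_i^-,\mathbf W_i,(\mathbf V_l,\mathbf W_l)_{l>i}\big),
\qquad\cB_{k+1}^-=\cG.
\]
Then $\cB_{i+1}^-\subset\cB_i\subset\cB_i^-$, so these form a filtration in
reversed time. The vector $v_i$ and the matrix $T_{i,k}$ are
$\cB_{i+1}^-$-measurable, $\Xi_i$ is $\cB_i$-measurable, and $\Upsilon_i$ is
$\cB_i^-$-measurable. By a \emph{uniform frame} in a subspace we mean a matrix
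with $m$ orthonormal rows, uniformly distributed in that subspace.

\begin{lemma}[Isotropy of the residuals]\label{lem:iso}
Given $\cB_{i+1}^-$, the matrix $\Xi_i$ has the law of $(\Xi_i\Xi_i^\T)^{1/2}$
times a uniform frame in the range of $\pi_{i+1}^-$. Given $\cB_i$, the matrix
$\Upsilon_i$ has the law of $(\Upsilon_i\Upsilon_i^\T)^{1/2}$ times a uniform
frame in the range of $\pi_i$. Moreover, on an extension of the probability
space,
\begin{equation}\label{eq:extract}
\Xi_i=\big(\Sigma_i^{1/2}+O(n^{-1/2})\big)G_i\pi_{i+1}^-,
\end{equation}
where $G_i$ is a standard Gaussian $m\times n$ matrix independent of
$\sigma(\cB_{i+1}^-,G_{i+1},\ldots,G_k)$.
\end{lemma}

\begin{proof}
Let $Z$ be one of the matrices $Z_{i+1}^-$, $Z_i$. Stack the matrices
$Z_0,\mathbf V_1,\mathbf W_1,\ldots$ that were used to compute $Z$ into one
matrix $\mathbf X$ with $n$ columns. By induction in (\ref{eq:anom}), $Z$ and
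all its predecessors have the form $L\mathbf X$, where $L$ is determined by
$\cD$ and $\mathbf X\mathbf X^\T$.

Condition on $\cD$, on the means of all draws, on all later perturbations, and
on $\mathbf X\mathbf X^\T$. The columns of $\mathbf X$ are i.i.d.\ centered
Gaussian vectors, so its conditional law is that of $\mathbf X_0U$, with
$\mathbf X_0$ fixed and $U$ Haar distributed on the orthogonal group. Now
condition also on $Z=L\mathbf X_0U$. Then $U$ is uniform on a coset of the
subgroup that fixes the rows of $Z$. Hence the residual of the predecessor of
$Z$ has a law invariant under all orthogonal transformations of $\ker Z$. This
is the stated law.

Each Gram matrix in the definition of $\cG$ is determined by $\cD$ and either
$\mathbf X\mathbf X^\T$, or $Z$ and the later perturbations. So the
$\sigma$-algebra on which we conditioned contains $\cB_{i+1}^-$ or $\cB_i$,
respectively. The law we found is measurable with respect to this smaller
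$\sigma$-algebra, and the first two claims follow. For $\Xi_k=Z_k$, use the same
argument without conditioning on $Z$.

For (\ref{eq:extract}), adjoin independent standard Gaussian matrices $G_i'$.
Write $\pi=\pi_{i+1}^-$ and $\Gamma_i=G_i'\pi G_i'^{\T}$. For $n\ge2m$, the
matrix $\Xi_i$ has rank $m$ almost surely. Put
\[
G_i=\Gamma_i^{1/2}(\Xi_i\Xi_i^\T)^{-1/2}\Xi_i+G_i'(I-\pi).
\]
Given $\cB_{i+1}^-$ and $(G_l')_{l>i}$, this replaces the uniform frame in the
polar decomposition of $G_i'\pi$ by an independent uniform frame. Hence $G_i$
is conditionally standard Gaussian. Finally,
$\Xi_i=(\Xi_i\Xi_i^\T/n)^{1/2}(\Gamma_i/n)^{-1/2}G_i\pi$, and we use
(\ref{eq:gauss}), (\ref{eq:regress}), and $\Sigma_i\ge cI$.
\end{proof}

From the moments of a uniform point on a sphere, we obtain
\begin{gather}
\Xi_iv_i=O(|v_i|),\qquad\Upsilon_iv_i=O(|v_i|),\qquad
E(\Xi_iv_i\mid\cB_{i+1}^-)=0,\qquad E(\Upsilon_iv_i\mid\cB_i)=0,
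\label{eq:mom1}\\
E\big(\Upsilon_iv_i(\Upsilon_iv_i)^\T\mid\cB_i\big)
=\frac{|\pi_iv_i|^2}{n-m}\,\Upsilon_i\Upsilon_i^\T.\label{eq:mom2}
\end{gather}
We also need an a priori bound on the weights. A power of $n$ will do, provided
that the bound does not depend on $k$.

\begin{lemma}[A priori bounds]\label{lem:apriori}
Every weight sequence satisfies $v_i=O(n^2)$. Moreover, $Z_{i|k}=O(\sqrt n)$
and $T_{i,l}=O(1+l-i)$.
\end{lemma}

\begin{proof}
Let $z$ be an $\cF_{t-1}$-measurable row vector. Put
$g=\hat S_t^{-1}Y_tz^\T/n$, $\alpha=ng^\T\hat S_tg$, and
$\sigma^2=g^\T R_tg\le\alpha/n$. Given $\cF_{t-1}$ and $\mathbf V_t$, the
vector $zT_t$ is Gaussian with mean $z'=z-g^\T Y_t$ and covariance
$\sigma^2I$. Expanding the square gives $|z'|^2+n\sigma^2=|z|^2-\alpha$. For
integers $p\le n/8$, Lemma \ref{lem:chi} therefore yields
\[
E\big(|zT_t|^{2p}\mid\cF_{t-1},\mathbf V_t\big)\le(|z|^2-\alpha/2)^p
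\le|z|^{2p-2}(|z|^2-\alpha/2).
\]
Given $\cF_{t-1}$, the vector $Y_tz^\T$ is Gaussian with covariance
$|z|^2H_tQ_tH_t^\T$, whose norm is at least $c|z|^2$. Also
$E(|\hat S_t|\mid\cF_{t-1})\le C/\psi_{t-1}$. By the Cauchy-Schwarz inequality,
\[
E(\alpha\mid\cF_{t-1})\ge
\frac{E(|Y_tz^\T|\mid\cF_{t-1})^2}{nE(|\hat S_t|\mid\cF_{t-1})}
\ge\frac cn\psi_{t-1}|z|^2.
\]
Hence
\begin{equation}\label{eq:super}
E\big(|zT_t|^{2p}\mid\cF_{t-1}\big)\le e^{-c\psi_{t-1}/n}|z|^{2p}.
\end{equation}
For a deterministic unit vector $z$, it follows that
$|zT_{i,l}|^{2p}\exp(\frac cn\sum_{t=i}^{l-1}\psi_t)$ has expectation at most
one. The Cauchy-Schwarz inequality and (\ref{eq:occupation}) give
$E|zT_{i,l}|^p\le Ce^{-c(l-i)/n}$. Summing over the $n$ coordinate vectors, we
get $\|T_{i,l}\|_p\le C_pne^{-c_p(l-i)/n}$. Since
$v_i=T_{i,k}v_k+\varepsilon\sum_{l>i}T_{i,l-1}b_l$ and $b_l=O(1)$, the first
claim follows.

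By (\ref{eq:super}), we also have $\|zT_{t,l}\|_{2p}\le\|z\|_{2p}$ whenever $z$
is $\cF_t$-measurable. Thus $Z_iT_{i,k}$ and $(Y_t+\mathbf W_t)T_{t,l}$ are
$O(\sqrt n)$. The last claim now follows from
$T_{i,l}-I=\sum_{t=i+1}^l(T_t-I)T_{t,l}$.
\end{proof}

\subsection{The limit of the EnKS on arbitrary windows}

The main step is a law of large numbers for the norm of the weights.

\begin{lemma}\label{lem:lln}
For a weight sequence, put
\[
f_i=\varepsilon\hat K_i\hat\nu_i,\qquad\Theta_i=s_i|v_k|^2+\theta_i(f),\qquad
\sigma_i=\Theta_i^{1/2}+n^{-1/2}.
\]
Then
\begin{equation}\label{eq:lln}
|v_i|^2=\Theta_i+O(n^{-1/2}\sigma_i),\qquad
Z_iv_i=D_i(f)+\sum_{l=i}^kJ_{i,l}\Xi_lv_l+O(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
The quantities $f_i$, $D_i=D_i(f)$, $\Theta_i$, and $\sigma_i$ are
$\cG$-measurable and $O(1)$. Suppose that, for a fixed $u\ge0$,
\begin{equation}\label{eq:hyp}
|v_i|^2=O(n^u\sigma_i).
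\end{equation}
By Lemma \ref{lem:apriori}, this is true for $u=9/2$. We will show that it
implies
\begin{equation}\label{eq:concl}
|v_i|^2=\Theta_i+O(n^{u-1/2}\sigma_i).
\end{equation}
Since $\Theta_i=O(\sigma_i)$, (\ref{eq:hyp}) then holds with $\max(u-1/2,0)$ in
place of $u$. Nine repetitions reach $u=0$, and (\ref{eq:concl}) with $u=0$ is
the first claim. Put
\[
\rho_i=(n^u\sigma_i)^{1/2},\qquad\beta_i=|D_i|+|f_i|,\qquad
z_i=\rho_i^2+\beta_i.
\]
Thus $v_i=O(\rho_i)$. Since $\beta_i=O(1)$, we also have
$(\rho_i+\beta_i)^2=O(z_i)$.

\emph{Step 1: a summation rule.} For $l\ge i$, we have
$\Theta_i\ge\omega_{i,l}\Theta_l$, and so
\begin{equation}\label{eq:rho}
\omega_{i,l}^{1/2}\rho_l^2\le\rho_i^2.
\end{equation}
By (\ref{eq:omega}), (\ref{eq:rho}), and Lemma \ref{lem:temp}(c),
\[
\frac1N\sum_{l>i}\omega_{i,l}^{3/2}z_l^2\le C\rho_i^4+C\theta_i(f)\le C\rho_i^4.
\]
If $U_l=O(1)$, then $N^{-1}\sum_{l>i}\omega_{i,l}^{1/2}U_l^2=O(1)$ by
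(\ref{eq:omega}). The Cauchy-Schwarz inequality for the sum over $l$ now shows
that
\begin{equation}\label{eq:rule}
\frac1N\sum_{l>i}\omega_{i,l}\,O(z_l)=O(\rho_i^2).
\end{equation}

\emph{Step 2: the linear recursion.} Put $\chi_i=\delta_i-D_i$, where
$\delta_i=Z_iv_i$. By (\ref{eq:back1}), $\chi_k=\Xi_kv_k$ and
\[
\chi_i=J_i\chi_{i+1}+\Xi_iv_i+(\hat J_i-J_i)(\delta_{i+1}+f_{i+1}).
\]
For large $N$, (\ref{eq:Jstable}), (\ref{eq:omega}), and (\ref{eq:rho}) give
$|J_{i,l}|\rho_l\le Ce^{-c(l-i)}\rho_i$. Since $Z_i=O(\sqrt n)$ and
$\rho_i\ge n^{-1/4}$, we have $\delta_i+f_i=O(\sqrt n\rho_i)$. So both forcing
terms are $O(\rho_i)$, by (\ref{eq:regress}) and (\ref{eq:mom1}). Hence
$\chi_i=O(\rho_i)$ and $\delta_i=O(\rho_i+\beta_i)$. Inserting this better bound
in the recursion gives
\begin{equation}\label{eq:chi}
\chi_i=\sum_{l=i}^kJ_{i,l}\Xi_lv_l+O\big(n^{-1/2}(1+\rho_i)\big).
\end{equation}
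When $u=0$, this is the second claim of the lemma.

\emph{Step 3: one step of the norm.} Put $\zeta_i=\Upsilon_iv_i=O(\rho_i)$. In
(\ref{eq:back2}), replace $\hat P_i^-$ by $P_i^-$ and $\hat I_i$ by $I$, and
expand the squares. The terms $|\delta_i|_i^2$ cancel, leaving
\begin{equation}\label{eq:onestep}
n\big(|v_{i-1}|^2-|v_i|^2\big)=|f_i|_i^2+2\langle D_i,f_i\rangle_i
+2\langle\chi_i,f_i\rangle_i-2\langle\delta_i,\zeta_i\rangle_i-|\zeta_i|_i^2
+O(n^{-1/2}z_i).
\end{equation}
We have $|\pi_iv_i|^2=|v_i|^2-\frac1n|\delta_i|^2_{\hat P_i^{-1}}$. Therefore
(\ref{eq:mom2}), (\ref{eq:regress}), and (\ref{eq:dfs}) give
\[
E\big(|\zeta_i|_i^2\mid\cB_i\big)=d_i|v_i|^2+O(n^{-1/2}z_i).
\]
Define
\[
\Delta_i=-2\langle\delta_i,\zeta_i\rangle_i-|\zeta_i|_i^2
+E\big(|\zeta_i|_i^2\mid\cB_i\big),\qquad
\Delta_{i,h}=2\langle J_{i,i+h}\Xi_{i+h}v_{i+h},f_i\rangle_i,
\]
with $\Delta_{i,h}=0$ if $i+h>k$. By (\ref{eq:mom1}), the sequence
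$(\Delta_i)_i$, and the sequence $(\Delta_{i,h})_i$ for each fixed $h\ge0$, are
martingale differences in reversed time. The underlying filtration contains
$\cG$, so they remain martingale differences after multiplication by bounded
$\cG$-measurable factors. Their sizes are
\begin{equation}\label{eq:sizes}
\Delta_i=O\big(\rho_i(\rho_i+\beta_i)\big),\qquad
\Delta_{i,h}=O(e^{-ch}\rho_i\beta_i).
\end{equation}
Insert (\ref{eq:chi}) and Lemma \ref{lem:temp}(b) into (\ref{eq:onestep}). The
remainder in (\ref{eq:chi}) contributes
$O(n^{-1/2}(1+\rho_i)\beta_i)=O(n^{-1/2}z_i)$. Every term in
(\ref{eq:onestep}) is $O(z_i)$, and so is $|v_i|^2$. We may thus replace
$1-d_i/n$ by $e^{-d_i/N}$, and $1/n$ by $e^{-d_i/N}/N$, to obtain
\begin{equation}\label{eq:normrec}
|v_{i-1}|^2=e^{-d_i/N}\Big[|v_i|^2+\frac1N\Big(q_i(f)+\cE_{i-1}-\cE_i+\Delta_i
+\sum_{h\ge0}\Delta_{i,h}+O(n^{-1/2}z_i)\Big)\Big].
\end{equation}

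\emph{Step 4: summation over the window.} Iterating (\ref{eq:normrec}) gives
\[
|v_i|^2-\Theta_i=\frac1N\sum_{l>i}\omega_{i,l}\Big(\cE_{l-1}-\cE_l+\Delta_l
+\sum_{h\ge0}\Delta_{l,h}+O(n^{-1/2}z_l)\Big).
\]
The terms $\cE_{l-1}-\cE_l$ contribute $O(1/N)=O(n^{-1/2}\rho_i^2)$ by Lemma
\ref{lem:temp}(d). The remainders contribute $O(n^{-1/2}\rho_i^2)$ by
(\ref{eq:rule}). By (\ref{eq:sizes}), $\Delta_l^2=O(\rho_l^2z_l)$, so
(\ref{eq:rho}) and (\ref{eq:rule}) give
\[
\sum_{l>i}\omega_{i,l}^2\Delta_l^2=\rho_i^2\sum_{l>i}\omega_{i,l}\,O(z_l)
=O(N\rho_i^4).
\]
Burkholder's inequality, applied to the differences
$\rho_i^{-2}\omega_{i,l}\Delta_l$, shows that
$N^{-1}\sum_{l>i}\omega_{i,l}\Delta_l=O(n^{-1/2}\rho_i^2)$. The same argument
applies to $\Delta_{l,h}$ with an additional factor $e^{-ch}$, which is
summable in $h$. This proves (\ref{eq:concl}).
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:lin} hold, and fix $r\ge1$. On an extension of the
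probability space, there are independent standard Gaussian sequences
$g^0,\ldots,g^r$, independent of $\cD$, such that the EnKS satisfies, with
$\xi^a=\cS(g^a)$,
\begin{align}
\bar X_{i|k}&=x_{i|k}+\sqrt{\theta_i}\,\xi_i^0+O(N^{-1/2}),\label{eq:mean}\\
X^a_{i|k}&=\bar X_{i|k}+\sqrt{s_i}\,\xi_i^a+O(N^{-1/2}),\qquad a=1,\ldots,r,
\label{eq:members}\\
\hat P_{i|k}&=s_iP_{i|k}+O(N^{-1/2}).\label{eq:cov}
\end{align}
That is, for each $p<\infty$ and $N\ge N_p$, the remainders have $L^p$ norm at
most $C_pN^{-1/2}$ for all $k\ge1$ and $0\le i\le k$, where $C_p$ and $N_p$ do
not depend on $i$ or $k$.
\end{theorem}

\begin{proof}
Let $f_i=\hat K_i\hat\nu_i$ and $\hat\theta_i=\theta_i(f)$. By Theorem
\ref{thm:filter} and Lemma \ref{lem:temp}(a),(d),
\begin{equation}\label{eq:hats}
\hat\theta_i^{1/2}=\theta_i^{1/2}+O(n^{-1/2}),\qquad
\bar X_{i|i}+D_i(f)=x_{i|k}+O(n^{-1/2}).
\end{equation}
Let $\Omega_l=[v_l^0,\ldots,v_l^r]$. For $a\ne b$, the sum $v^a+v^b$ is again a
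weight sequence. By (\ref{eq:lln}), polarization, and
$o_a^\T o_b=\delta_{ab}-1/N$, the matrix $\Omega_l^\T\Omega_l$ satisfies the
hypothesis of Lemma \ref{lem:sqrt} with
$\Lambda^2=\diag(\hat\theta_l,s_l,\ldots,s_l)$. Hence
\[
(\Omega_l^\T\Omega_l)^{1/2}
=\diag\big(\sqrt{\theta_l},\sqrt{s_l},\ldots,\sqrt{s_l}\big)+O(n^{-1/2}).
\]
Write $\Omega_l=U_l(\Omega_l^\T\Omega_l)^{1/2}$, where $U_l$ is
$\cB_{l+1}^-$-measurable and has orthonormal columns, and define
\[
[g_l^0,\ldots,g_l^r]=G_lU_l.
\]
By Lemma \ref{lem:iso} and backward induction on $l$, these vectors are i.i.d.\
standard Gaussian and independent of $\cD$.

By (\ref{eq:back0}) and (\ref{eq:lln}), $Z_{l+1}^-\Omega_l=O(1)$ for $l<k$.
Thus $(I-\pi_{l+1}^-)\Omega_l=O(n^{-1/2})$ for all $l\le k$. This matrix is
independent of $G_l$, so (\ref{eq:extract}) and (\ref{eq:gauss}) give
\[
\Xi_l\Omega_l=\Sigma_l^{1/2}G_l\Omega_l+O(n^{-1/2})
=\Sigma_l^{1/2}\big[\sqrt{\theta_l}\,g_l^0,\sqrt{s_l}\,g_l^1,\ldots,
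\sqrt{s_l}\,g_l^r\big]+O(n^{-1/2}).
\]
Insert this in the second formula of (\ref{eq:lln}). By (\ref{eq:Jstable}) and
(\ref{eq:slow}), replacing $\theta_l,s_l$ by $\theta_i,s_i$ changes the sum by
$O(n^{-1/2})$. Now (\ref{eq:mean}) and (\ref{eq:members}) follow from
(\ref{eq:repr}) and (\ref{eq:hats}).

It remains to prove (\ref{eq:cov}). Put $F_l=\Xi_lT_{l,k}$. Then $Z_{k|k}=F_k$
and $Z_{i|k}=\hat J_iZ_{i+1|k}+F_i$. Since $Z_{i|k}=O(\sqrt n)$,
\begin{equation}\label{eq:Zsum}
Z_{i|k}=\sum_{l=i}^kJ_{i,l}F_l+O(1).
\end{equation}
Apply (\ref{eq:lln}) with $\varepsilon=0$, taking for $v_k$ the coordinate
vectors and their pairwise sums. This shows that each entry of
$T_{l,k}^\T T_{l,k}-s_lI$ is $O(n^{-1/2})$. So
$\Gamma_l=T_{l,k}T_{l,k}^\T$ satisfies
\[
\tr\Gamma_l=ns_l+O(\sqrt n),\qquad|\Gamma_l|_F=O(\sqrt n).
\]
The projection $I-\pi_{l+1}^-$ has rank at most $m$, so also
$\tr(\pi_{l+1}^-\Gamma_l)=ns_l+O(\sqrt n)$. From (\ref{eq:extract}) and
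(\ref{eq:gauss}),
\[
F_lF_l^\T=\Xi_l\Gamma_l\Xi_l^\T=ns_l\Sigma_l+O(\sqrt n),\qquad
\Gamma_l\Xi_l^\T=O(\sqrt n).
\]
For $l<t$, we have $F_lF_t^\T=\Xi_l(T_{l,t}\Gamma_t\Xi_t^\T)$. The matrix in
parentheses has $m$ columns, is $\cB_{l+1}^-$-measurable, and is
$O((1+t-l)\sqrt n)$ by Lemma \ref{lem:apriori}. Hence
$F_lF_t^\T=O((1+t-l)\sqrt n)$. Substituting in (\ref{eq:Zsum}) and using
(\ref{eq:Jstable}), we conclude that
\[
\hat P_{i|k}=\sum_{l=i}^ks_lJ_{i,l}\Sigma_lJ_{i,l}^\T+O(n^{-1/2})
=s_iP_{i|k}+O(n^{-1/2}).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:well}
Suppose, in addition, that the problem is well specified. Then Theorem
\ref{thm:main} holds with $1-s_i$ in place of $\theta_i$. Consequently, for each
$a\le r$ there is a trajectory $U^a$ whose law given the data is exactly the
smoothing distribution, with $X^a_{i|k}=U_i^a+O(N^{-1/2})$. Furthermore,
\begin{align*}
\|\bar X_{i|k}-x_{i|k}\|_2&=\big((1-s_i)\tr P_{i|k}\big)^{1/2}+O(N^{-1/2}),\\
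E|\bar X_{i|k}-X_i|^2&=(2-s_i)\tr P_{i|k}+O(N^{-1/2}).
\end{align*}
\end{corollary}

\begin{proof}
The vectors $f_l=K_l\nu_l$ are independent, with laws $N(0,P_l^--P_l)$, and
$D_l$ depends only on $f_{l+1},\ldots,f_k$. By (\ref{eq:dfs}), the variables
$|f_l|_l^2+2\langle D_l,f_l\rangle_l-d_l$ are martingale differences in
reversed time, and they are $O(1)$. Lemma \ref{lem:temp} and Burkholder's
inequality give
\[
\theta_i=\frac1N\sum_{l>i}\omega_{i,l}d_l
+O\Big(\frac1N\Big(\sum_{l>i}\omega_{i,l}^2\Big)^{1/2}\Big)+O(1/N).
\]
Since $1-s_i=\sum_{l>i}\omega_{i,l}(e^{d_l/N}-1)$, the first term is
$1-s_i+O(1/N)$, and $\sum_{l>i}\omega_{i,l}^2\le CN(1-s_i)$. By the scalar case
of Lemma \ref{lem:sqrt}, $\sqrt{\theta_i}=\sqrt{1-s_i}+O(N^{-1/2})$.

The sequence $\tilde g_l^a=\sqrt{1-s_l}\,g_l^0+\sqrt{s_l}\,g_l^a$ is standard
Gaussian. By (\ref{eq:slow}), we can take $U^a=x_{0:k|k}+\cS(\tilde g^a)$. The
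last two formulas hold because $\xi_i^0$ and $X_i-x_{i|k}$ are independent, and
both have the law $N(0,P_{i|k})$.
\end{proof}

By (\ref{eq:omega}) and $P_{i|k}\ge\Sigma_i\ge cI$, in a well specified problem
the EnKS mean at time $i$ is therefore consistent if and only if $(k-i)/N\to0$.
If $(k-i)/N\to\infty$, the ensemble reports zero uncertainty, while its mean
square error tends to twice the optimal value. Smoothing is then worse than
filtering whenever the exact smoother reduces the filter variance by less than
half. The corollary also covers the smoother with lag $L$, by taking $k=i+L$.

\subsection{The ensemble Rauch-Tung-Striebel smoother}

The collapse is caused by the weights in the last term of (\ref{eq:back1}). The
following known algorithm \cite{Raanes} does not use them. It needs only the
stored filter ensembles, and no adjoint or further model runs.

\begin{algorithm}[EnRTS]\label{alg:enrts}
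Run Algorithm \ref{alg:enkf}. Put $\tilde X_k^a=X^a_{k|k}$ and, for
$i=k-1,\ldots,0$,
\[
\tilde X_i^a=X^a_{i|i}+\hat J_i(\tilde X_{i+1}^a-X^a_{i+1|i}).
\]
\end{algorithm}

If the forecast anomalies have rank $N-1$, which requires $N\le m+1$, then
$\Xi_i=0$ for $i<k$. In that case (\ref{eq:back1}), which is valid for every
$N$, gives the equivalence of the EnKS and the EnRTS found in \cite{Raanes}.
For large ensembles, the two algorithms have different limits on long windows.

\begin{theorem}\label{thm:rts}
Under Assumption \ref{ass:lin}, the sample mean and the sample covariance of
the ensemble $\tilde X_i^a$ are $x_{i|k}+O(N^{-1/2})$ and
$P_{i|k}+O(N^{-1/2})$, uniformly in $i$ and $k$.
\end{theorem}

\begin{proof}
We have
$\hat J_i=(\hat P_iM_{i+1}^\T+Z_i\mathbf V_{i+1}^\T/n)(\hat P_{i+1}^-)^{-1}$.
Put
\[
\epsilon_{i+1}=\tfrac1n\big|\hat P_i^{-1/2}Z_i\mathbf V_{i+1}^\T
\Phi_{i+1}^{-1/2}\big|.
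\]
By (\ref{eq:gauss}) and $\Phi_{i+1}\ge Q_{i+1}$, the $L^p$ norm of
$\epsilon_{i+1}$ given $\cF_i$ is at most $C_pn^{-1/2}$. From
(\ref{eq:sandwich}), (\ref{eq:contract}), and $\Psi_{i+1}(P)\le P$,
\[
\big|\hat P_i^{-1/2}\hat J_i\hat P_{i+1}^{1/2}\big|
\le\eta_{i+1}^{1/2}(e^{-c\psi_i}+\epsilon_{i+1})
\le\eta_{i+1}^{1/2}(1+C\epsilon_{i+1})e^{-c\psi_i}.
\]
By (\ref{eq:product}), the products $\hat J_i\cdots\hat J_{l-1}$ decay
exponentially in every $L^p$.

The sample mean is $\bar X_{i|i}+\tilde\delta_i$, where $\tilde\delta_k=0$ and
$\tilde\delta_i=\hat J_i(\tilde\delta_{i+1}+\hat K_{i+1}\hat\nu_{i+1})$. Hence
$\tilde\delta_i=O(1)$. We may then replace $\hat J_i$ by $J_i$ at a cost
$O(n^{-1/2})$, and (\ref{eq:hats}) gives the first claim. The anomalies satisfy
$\tilde Z_k=\Xi_k$ and $\tilde Z_i=\hat J_i\tilde Z_{i+1}+\Xi_i$. So
$\tilde Z_i=O(\sqrt n)$, and $\tilde Z_i=\sum_{l\ge i}J_{i,l}\Xi_l+O(1)$. The
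proof of (\ref{eq:cov}) now applies with every $T_{l,t}$ replaced by $I$ and
$s_l$ by $1$.
\end{proof}

\section{Variational data assimilation}\label{sec:var}

\subsection{4DVAR and the Levenberg-Marquardt method}

We return to the nonlinear system (\ref{eq:system}). Weak-constraint 4DVAR
minimizes
\begin{equation}\label{eq:cost}
|x_0-x_{\mathrm b}|^2_{B^{-1}}
+\sum_{i=1}^k|x_i-\cM_i(x_{i-1})-\mu_i|^2_{Q_i^{-1}}
+\sum_{i=1}^k|y_i-\cH_i(x_i)|^2_{R_i^{-1}}
\end{equation}
over trajectories $x=x_{0:k}$. We call a random trajectory \emph{admissible} if
all the residual vectors in (\ref{eq:cost}) are $O(1)$.

\begin{assumption}\label{ass:nonlin}
The operators $\cM_i$ and $\cH_i$ are twice continuously differentiable, with
first and second derivatives bounded by $\kappa$. The initial trajectory $x^0$
is admissible. The data and $x^0$ are independent of the perturbations. The LM
parameter $\gamma>0$ is fixed.
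\end{assumption}

No stability or observability is assumed. Following \cite{MBG,BGM}, we treat the
LM penalty as an observation. For a trajectory $x$, let $\cL(x)$ be the
following linear problem for the increment $z$:
\begin{gather*}
z_0\sim N(x_{\mathrm b}-x_0,B),\qquad
z_i=\cM_i'(x_{i-1})z_{i-1}+\big(\cM_i(x_{i-1})+\mu_i-x_i\big)+V_i,\\
\begin{bmatrix}y_i-\cH_i(x_i)\\0\end{bmatrix}
=\begin{bmatrix}\cH_i'(x_i)\\I\end{bmatrix}z_i+\tilde W_i,\qquad
\tilde W_i\sim N\big(0,\diag(R_i,\gamma^{-1}I)\big).
\end{gather*}
Let $z_{i|k}(x)$, $\theta_i(x)$, and $\cS_x$ be its smoothing mean, its
temperature, and its backward sampling map. Define
\begin{equation}\label{eq:F}
F(x,g)_i=x_i+z_{i|k}(x)+\sqrt{\theta_i(x)}\,\cS_x(g)_i.
\end{equation}
The classical LM method is the iteration $x^j=F(x^{j-1},0)$.

\begin{algorithm}[Randomized LM]\label{alg:rlm}
Starting from $x^0$, put $x^j=F(x^{j-1},g^j)$, where $g^1,g^2,\ldots$ are
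independent standard Gaussian sequences, independent of the data and of $x^0$.
\end{algorithm}

\begin{lemma}\label{lem:lip}
Let $x$ and $\tilde x$ be admissible, and let $g_i=O(1)$. Then $\cL(x)$
satisfies Assumption \ref{ass:lin}, with constants depending on $\gamma$, and
$F(x,g)$ is admissible. If $x_i-\tilde x_i=O(N^{-1/2})$, then
$F(x,g)_i-F(\tilde x,g)_i=O(N^{-1/2})$.
\end{lemma}

\begin{proof}
The penalty observation gives $P_i\le\gamma^{-1}I$ for $i\ge1$, and the
observation matrix has norm at least one. So the almost sure bounds in
Assumption \ref{ass:lin} hold for every $x$. Hence so do (\ref{eq:Astable}),
(\ref{eq:Jstable}), and (\ref{eq:omega}). By admissibility, the filter means
satisfy $z_{i|i}=A_iz_{i-1|i-1}+O(1)$. Thus they and the innovations are
$O(1)$. It follows that $F(x,g)_i-x_i=O(1)$, and $F(x,g)$ is admissible because
the operators are Lipschitz.

Mark the quantities of $\cL(\tilde x)$ by a tilde. The coefficients and the data
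of the two problems differ by $O(N^{-1/2})$. From
$P_i-\tilde P_i=P_i(\tilde P_i^{-1}-P_i^{-1})\tilde P_i$, we obtain
\[
P_i-\tilde P_i=A_i(P_{i-1}-\tilde P_{i-1})\tilde A_i^\T+O(N^{-1/2}),
\]
so $P_i-\tilde P_i=O(N^{-1/2})$. The same bound follows for the differences of
$K_i$, $J_i$, $\Sigma_i^{1/2}$, and $d_i$. The filter means, the smoothing
means, and $\cS_x(g)$ are $O(1)$ solutions of linear recursions that are stable
by (\ref{eq:Astable}) and (\ref{eq:Jstable}). Subtracting the recursions shows
that their differences are $O(N^{-1/2})$, and hence so is
$q_l^{1/2}-\tilde q_l^{1/2}$. Finally,
\[
|\omega_{i,l}^{1/2}-\tilde\omega_{i,l}^{1/2}|
\le e^{-c(l-i)/N}\frac1N\sum_{t=i+1}^l|d_t-\tilde d_t|
=e^{-c(l-i)/N}\,\frac{l-i}N\,O(N^{-1/2}).
\]
The triangle inequality in $\ell^2$ now gives
$\theta_i^{1/2}-\tilde\theta_i^{1/2}=O(N^{-1/2})$.
\end{proof}

\subsection{EnKS-4DVAR on arbitrary windows}

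\begin{algorithm}[EnKS-4DVAR with tangent operators]\label{alg:4dvar}
Put $\hat x^0=x^0$. For $j=1,2,\ldots$, apply Algorithm \ref{alg:enks} with $N$
members and fresh perturbations to $\cL(\hat x^{j-1})$, and add the resulting
ensemble mean to $\hat x^{j-1}$ to obtain $\hat x^j$.
\end{algorithm}

In practice, the tangent operators are replaced by finite differences with a
step $\tau$. It is proved in \cite{BGM} that, for fixed $N$, $k$, and $j$, the
iterates then converge in probability to those of Algorithm \ref{alg:4dvar} as
$\tau\to0$. As in that paper, we take this limit first.

\begin{theorem}\label{thm:lm}
Let Assumption \ref{ass:nonlin} hold.
\begin{enumerate}
\item[(a)] Algorithms \ref{alg:4dvar} and \ref{alg:rlm} can be defined on one
probability space so that, for each fixed $j$,
\[
\hat x_i^j=x_i^j+O(N^{-1/2})\quad\text{uniformly in $i$ and $k$.}
\]
\item[(b)] If the EnKS is replaced by the EnRTS in Algorithm \ref{alg:4dvar},
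then the same estimate holds with $x^j$ the classical LM iterate.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove by induction on $j$ that the estimate holds and that $\hat x^j$ and
$x^j$ are admissible. This is clear for $j=0$. In step $j$, let $\cD$ be
generated by the data, by $x^0$, and by all random variables used in earlier
steps. By Lemma \ref{lem:lip}, Theorem \ref{thm:main} applies to
$\cL(\hat x^{j-1})$. It provides a standard Gaussian sequence $g^j$,
independent of $\cD$, such that
\[
\hat x_i^j=F(\hat x^{j-1},g^j)_i+O(N^{-1/2}).
\]
Put $x^j=F(x^{j-1},g^j)$. Lemma \ref{lem:lip} completes the induction step. For
(b), use Theorem \ref{thm:rts} and take $g^j=0$.
\end{proof}

Since $\theta_i(x)=O((k-i)/N)$ for admissible $x$, the added noise vanishes on
a fixed window, in agreement with \cite{BGM}. On a long window it does not. For
example, if $x$ is a stationary point of (\ref{eq:cost}), then $z_{i|k}(x)=0$,
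but
\[
\theta_i(x)\ge\frac1N\sum_{l>i}e^{-m(l-i)/N}
|x_l-\cM_l(x_{l-1})-\mu_l|^2_{Q_l^{-1}}.
\]
One might hope to suppress the noise by increasing $\gamma$. However, this
weakens the contraction of the iteration as much as it reduces the variance of
the noise. The following corollary shows that the error persists even for a
linear problem started at its solution.

\begin{corollary}\label{cor:damping}
Consider a well specified linear problem that satisfies Assumption
\ref{ass:lin}, and start Algorithm \ref{alg:4dvar} at the minimizer
$x^*=x_{0:k|k}$ of (\ref{eq:cost}). There is a constant $c_*>0$, independent of
$\gamma$, such that for every $\gamma>0$, $j\ge j_0(\gamma)$, and
$N\ge N_0(\gamma,j)$,
\[
E|\hat x_i^j-x_i^*|^2\ge c_*\qquad\text{whenever }k-i\ge N.
\]
\end{corollary}

\begin{proof}
The trajectory $x^*$ is admissible by Lemma \ref{lem:temp}. By Theorem
\ref{thm:lm}, it suffices to bound $e^j=x^j-x^*$ from below for Algorithm
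\ref{alg:rlm}. Put
\[
\mathbf P=P_{0:k|k},\qquad\mathbf E=\diag(0,I,\ldots,I),\qquad
\mathbf P_\gamma=(\mathbf P^{-1}+\gamma\mathbf E)^{-1},\qquad
\mathbf B=\gamma\mathbf P_\gamma\mathbf E.
\]
Then $e_i^j=(\mathbf Be^{j-1})_i+\theta_i(x^{j-1})^{1/2}\xi_i^j$, where
$\xi^j\sim N(0,\mathbf P_\gamma)$ is independent of the data and of the earlier
steps. By (\ref{eq:Jstable}), the blocks of $\mathbf P$ and $\mathbf P_\gamma$
decay exponentially away from the diagonal. In particular $|\mathbf P|\le C$,
and (\ref{eq:slow}) gives, for fixed $\gamma$ and $j$,
\[
e_i^j=\sum_{h=0}^{j-1}\theta_i(x^{j-h-1})^{1/2}(\mathbf B^h\xi^{j-h})_i
+O(N^{-1/2}).
\]
The terms of this sum are orthogonal in $L^2$. Hence
\begin{equation}\label{eq:orth}
E|e_i^j|^2=\sum_{h=0}^{j-1}E\theta_i(x^{j-h-1})\,
\tr\big(\mathbf B^h\mathbf P_\gamma(\mathbf B^h)^\T\big)_{ii}+O(N^{-1/2}).
\end{equation}

In the rest of the proof, $c$ and $C$ do not depend on $\gamma$. The quantity
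$q_l$ of the problem $\cL(x^h)$ is at least the model error term at time $l$ of
the trajectory $x^*+\mathbf Be^h$. Given the data, $e^h$ has mean zero. By
Jensen's inequality, $Eq_l$ is at least the expected model error term of $x^*$.
In the notation of Lemma \ref{lem:temp} for the original problem, this is
\[
E|\lambda_l|^2_{Q_l}\ge cE|D_l+K_l\nu_l|_l^2\ge cE|K_l\nu_l|_l^2=cd_l\ge c,
\]
because $D_l$ and $\nu_l$ are independent. By the lower bound in
(\ref{eq:omega}), $E\theta_i(x^h)\ge ce^{-m}$ when $k-i\ge N$.

Finally, let
$\mathbf S=\gamma\mathbf P_\gamma^{1/2}\mathbf E\mathbf P_\gamma^{1/2}
=I-\mathbf P_\gamma^{1/2}\mathbf P^{-1}\mathbf P_\gamma^{1/2}$. Since
$\mathbf E\le C\mathbf P^{-1}$, we have
$0\le\mathbf S\le\frac{C\gamma}{1+C\gamma}I$. So $\mathbf S^{2j}\le I/2$ for
$j\ge j_0(\gamma)$, and then
\[
\sum_{h=0}^{j-1}\mathbf B^h\mathbf P_\gamma(\mathbf B^h)^\T
=\mathbf P_\gamma^{1/2}(I-\mathbf S^{2j})(I-\mathbf S^2)^{-1}
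\mathbf P_\gamma^{1/2}
\ge\tfrac14\mathbf P_\gamma^{1/2}(I-\mathbf S)^{-1}\mathbf P_\gamma^{1/2}
=\tfrac14\mathbf P.
\]
Since $P_{i|k}\ge cI$, the claim follows from (\ref{eq:orth}).
\end{proof}

\section{Conclusion}

We have determined the large-ensemble behavior of the EnKS with perturbed
observations on windows of any length, with a remainder of the Monte Carlo order
$N^{-1/2}$. The ensemble covariance is the posterior covariance multiplied by
$s_i$, and the error in the mean is a posterior fluctuation at the temperature
$\theta_i$. For data from the model, $s_i+\theta_i$ tends to one, so the limits
of large ensembles and long windows do not commute: one order gives the
smoothing distribution, and the other a single draw from it. The same
temperature turns EnKS-4DVAR into a randomized LM method. With the EnRTS as the
inner solver, the classical LM iterates are approximated with an ensemble size
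that does not depend on the window.

Our constants depend on the state dimension, on the lower bound for the model
error covariance, and, in Theorem \ref{thm:lm}, on the iteration number. We have
not treated ensembles smaller than the state dimension, localization, or a
fixed finite difference step $\tau>0$. The last two break the rotational
symmetry used in Lemma \ref{lem:iso}, and it remains open whether a law of the
form (\ref{eq:intro}) holds for them.

\end{document}
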